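\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\Cset}{\mathfrak{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lat}[1]{\|#1\|_{\mathrm{lat}}}
\newcommand{\dual}[1]{\|#1\|_{\circ}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Han}{Han}

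\title{Tensor Learning with the Latent Trace Norm:\\ Sharp Error Rate and Exact Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a sum of $K$ tensors, each of low rank in one mode, from $m$ linear measurements. The standard estimator minimizes the latent trace norm. We determine its worst-case relative error for $n\times\cdots\times n$ tensors of fixed order $K\ge3$ and total rank $r\ge K$. With the best measurements, and $rn^{K-1}\lesssim m\le n^K/2$, the error is $\exp(-\Theta(m/(rn^{K-1})))$. No incoherence or conditioning is assumed. The error is nonzero for every $m<n^K$, and no weighting of the modes makes the estimator exact with $o(n^K)$ measurements. We then give a restarted estimator that converges linearly to every such tensor from $O(rn^{K-1})$ Gaussian measurements, which is optimal. In the Hankel model it needs $O(rn^{K-1}\log^7n)$ observed entries.
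\end{abstract}

\section{Introduction}

Multiway data are often a mixture of parts that are simple along different modes. The latent model expresses this by writing $\W=\W^{(1)}+\cdots+\W^{(K)}$, where the mode-$k$ unfolding $W^{(k)}_k$ has low rank. Naram, Sinha and Kumar \cite{NSK} learn such tensors under structural constraints, including nonnegativity and Hankel structure. They penalize the trace norms of the parts and pass to a dual problem with matrix variables $\Theta_1,\ldots,\Theta_K$. Their algorithm rests on the premise that these matrices have low rank when $\W$ does.

This paper asks whether that premise holds, and whether the regularizer recovers $\W$. Suppose that $\W$ lies in a known closed convex set $\Cset$, for example $\{\X:A(\X)\ge0\}$ with $A$ linear. We observe $y\in\R^m$ with $\|\Phi\W-y\|\le\xi$, where $\Phi$ is linear. The estimator is
\begin{equation}\label{eq:primal}
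\hat\W\in\operatorname*{argmin}_{\X\in\Cset}\ \lat{\X}\quad\text{subject to}\quad\|\Phi\X-y\|\le\xi .
\end{equation}
For weights $c_k>0$, the latent trace norm and the rank that it relaxes are
\[
\lat{\X}=\min_{\X=\sum_k\X^{(k)}}\sum_{k=1}^K\sqrt{c_k}\,\|X^{(k)}_k\|_*,
\qquad
\rk(\X)=\min_{\X=\sum_k\X^{(k)}}\sum_{k=1}^Kc_k\rank X^{(k)}_k .
\]
With all $c_k=1$, $\rk$ is the slice rank \cite{Tao}, which is the total latent rank of \cite{TS}. For matrices, \eqref{eq:primal} is exact once the number of Gaussian measurements is a large constant times the number of parameters \cite{RFP,CP}. From order three on, the behavior is different. Our results for $n\times\cdots\times n$ tensors of slice rank $r$ are as follows.
\begin{itemize}
\item We show that the error of \eqref{eq:primal} decays exponentially in the oversampling ratio $m/(rn^{K-1})$, uniformly over the model (Theorem \ref{thm:upper} and Corollary \ref{cor:gauss}).
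\item We prove a matching lower bound for every linear map $\Phi$. Exact recovery can fail with one missing entry, and it requires $\Omega(n^K)$ measurements whatever the weights (Theorem \ref{thm:lower}).
\item We restore exact recovery, at the optimal sample size, by alternating \eqref{eq:primal} with a truncation step (Theorem \ref{thm:exact}).
\item We apply these results to the two constraints of \cite{NSK}. Nonnegativity does not remove the failure. With Hankel structure, every tensor in the model can be completed from a nearly optimal number of entries.
\end{itemize}

\section{Notation}

Tensors in $\R^{n_1\times\cdots\times n_K}$, $K\ge2$, are written in calligraphic letters, and $N=\prod_kn_k$. The mode-$k$ unfolding of $\X$ is $X_k$, and $\X\times_kA$ is the tensor with mode-$k$ unfolding $AX_k$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\op{\cdot}$ for the operator norm and $\|\cdot\|_*$ for the trace norm. Unsubscripted constants $c,C>0$ depend only on $K$ and may change from line to line.

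The norm dual to $\lat{\cdot}$ is $\dual{\Z}=\max_kc_k^{-1/2}\op{Z_k}$. A mode product with $A$ multiplies each of $\|\cdot\|$, $\lat{\cdot}$ and $\dual{\cdot}$ by at most $\op{A}$, and it does not increase $\rk$. Given matrices $\Theta_k\succeq0$, their Kronecker sum is the positive semidefinite operator
\[
\Theta\Z=\sum_{k=1}^K\Z\times_k\Theta_k .
\]

We say that $\Phi$ has \emph{width $(M,\beta)$ on $\Cset$} if
\begin{equation}\label{eq:width}
\|\h\|\le M^{-1/2}\lat{\h}+\beta\|\Phi\h\|\qquad\text{for all }\h\in\Cset-\Cset .
\end{equation}
In the Hankel application, tensors carry one extra mode that has no term in $\lat{\cdot}$ or $\rk$. The proofs of Lemmas \ref{lem:basic}, \ref{lem:dual} and \ref{lem:trunc} and of Theorems \ref{thm:upper} and \ref{thm:exact} apply to that case unchanged.

\section{Related Work}

The latent trace norm was introduced in \cite{THK}, and weights were added in \cite{WST}. Tomioka and Suzuki \cite{TS} proved denoising bounds under a constraint on the interaction between the parts, and left completion for future work. The dual formulation of \cite{NSK} builds on \cite{JM,NJM}. A standard width argument bounds the relative error of \eqref{eq:primal} by $O(\sqrt{rn^{K-1}/m})$. We know of no better earlier bound, and of no efficient exact recovery method, that covers the whole latent model. The lower bound of \cite{MHWG} concerns a different pair, the overlapped trace norm and Tucker rank.

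Slice rank is NP-hard to compute \cite{BILPS}. It is comparable to the $G$-stable rank \cite{Der}, for which algorithms were given in \cite{DSW}. Our truncation step is a regularized form of alternating tensor scaling \cite{BGOWW}. Subspaces were extracted from operator scalings in \cite{FSG}, and approximate projections were used for recovery in \cite{HIS}. The integral formula for the inverse of a Kronecker sum, used in Lemma \ref{lem:dual}, is a standard tool in low-rank numerical analysis \cite{Gra}.

The Hankel tensor model comes from \cite{Yok}. Guarantees for Hankel completion such as \cite{CC} assume incoherence and a single low-rank lifting. Our sampling bound is an application of an inequality of Liu \cite{Liu}. Densities that increase towards the boundary, as ours does, were used for Fourier-sparse signals in \cite{ChP}.

\section{Dual Framework}

We begin with an elementary lemma.

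\begin{lemma}\label{lem:basic}
Let $P_k$ be orthogonal projectors with $\sum_kc_k\rank P_k\le D$, and put $Q\X=\X\times_1(I-P_1)\cdots\times_K(I-P_K)$. Then for all $\X$,
\[
\|\X-Q\X\|^2\le D\dual{\X}^2,\qquad\lat{\X-Q\X}\le\sqrt D\,\|\X\| .
\]
Moreover, $\rk(\X)\le D$ if and only if $Q\X=0$ for some such $Q$. In that case $\lat{\X}\le\sqrt D\|\X\|\le D\dual{\X}$.
\end{lemma}

\begin{proof}
The tensor $\X-Q\X$ is the sum of the mutually orthogonal tensors
\begin{equation}\label{eq:orth}
\X^{(k)}=\X\times_1(I-P_1)\cdots\times_{k-1}(I-P_{k-1})\times_kP_k .
\end{equation}
Here $\rank X^{(k)}_k\le\rank P_k$ and $\|\X^{(k)}\|^2\le c_k\rank P_k\,\dual{\X}^2$. Summing gives the first bound, and Cauchy--Schwarz gives the second. If $Q\X=0$, then \eqref{eq:orth} shows that $\rk(\X)\le D$. Conversely, let $P_k$ project onto the column space of the $k$-th part of a decomposition attaining $\rk(\X)$.
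\end{proof}

Call $(\Z,\Theta)$ a \emph{dual pair} if for every $k$,
\[
\Theta_k\succeq0,\qquad Z_kZ_k^T\preceq c_kI,\qquad\Theta_k(c_kI-Z_kZ_k^T)=0 .
\]
For a dual pair, $\lat{\Theta\Z}\le\sum_kc_k\tr\Theta_k=\ip{\Z}{\Theta\Z}\le\lat{\Theta\Z}$. Thus $\Theta\Z$ is an optimal latent decomposition, and $\Z$ is a subgradient of the norm there. This is the form of factorization used in \cite{NJM,NSK}.

The next lemma shows that the low-rank premise holds up to a logarithm of the accuracy.

\begin{lemma}\label{lem:dual}
Let $\W\ne0$, $\rk(\W)\le D$ and $L\ge1$. Put $\rho=e^{-L}\|\W\|/\sqrt D$ and $S=2KDL$. There is a dual pair with $\W=\Theta\Z+\rho\Z$ such that, for every $k$,
\[
c_k\rank\Theta_k\le\|\Z\|^2\le\lat{\Z}\le S,\qquad\ip{\Z}{\W}\ge\lat{\W}-\rho S .
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $\Phi$ have width $(M,\beta)$ on $\Cset$, with $M\ge200K^2D$. For every $\W\in\Cset$ with $\rk(\W)\le D$, every solution of \eqref{eq:primal} satisfies
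\[
\|\hat\W-\W\|\le\exp\Big(-\frac{M}{400K^2D}\Big)\|\W\|+4\beta\xi .
\]
\end{theorem}
Both statements are proved in Appendix \ref{app:upper}.

Without the logarithm the premise is false. A tensor of bounded slice rank can have optimal matrices $\Theta_k$ of full rank. Let $\I$ be the diagonal tensor with unit diagonal entries.

\begin{lemma}\label{lem:example}
Let $K\ge3$ and $0<\delta\le\delta_K$, where $\delta_K>0$ depends only on $K$. For $d\ge1$, put $\Theta_k=\diag(1,\delta^2,\ldots,\delta^{2(d-1)})$ for all $k$. There is $\Z\in\R^{d\times\cdots\times d}$ such that $Z_kZ_k^T=I_d$ for all $k$ and $\W=\Theta\Z$ has slice rank at most $K$. The absolute values of the entries of $\W-\Theta\I$ sum to at most $C\delta$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $K\ge3$, $n_1=\cdots=n_K=n$ and $\xi=0$, and let $\Cset$ be the whole space. Let $\Phi$ be any linear map into $\R^m$.
\begin{enumerate}
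\item[(a)] Suppose that the weights are equal, $r\ge K$ and $1\le m<n^K$. There is $\W\ne0$ of slice rank at most $r$ for which every solution of \eqref{eq:primal} satisfies
\[
\|\hat\W-\W\|\ge\frac1{4K}\Big(1-\frac m{n^K}\Big)\exp\Big(-\frac{Cm}{rn^{K-1}}\Big)\|\W\| .
\]
\item[(b)] Let the weights be arbitrary, and suppose that $m<\lfloor n/12\rfloor n^{K-1}$. There is $\W$ of slice rank at most $5$ that is not a solution of \eqref{eq:primal} for $y=\Phi\W$.
\end{enumerate}
\end{theorem}
The proofs are in Appendices \ref{app:example} and \ref{app:lower}.

\section{Proposed Algorithm}

If an estimate of $\W$ has low rank, then so does its error, and \eqref{eq:primal} can be applied again to the error with the same measurements. To iterate, we must truncate each estimate to a rank that does not grow with the accuracy. The logarithm in Lemma \ref{lem:dual} arises because inverting a Kronecker sum does not preserve $\rk$. A Kronecker product of invertible matrices does preserve it, so we truncate with one.

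\medskip
\noindent\textbf{Procedure} $\mathrm{Truncate}(\Y,D,\varepsilon)$.
\begin{enumerate}
\item Set $\tau=\varepsilon^2/D$ and $J_k=I$ for all $k$. Throughout, let
\[
\Z=\Y\times_1J_1^{1/2}\cdots\times_KJ_K^{1/2},\qquad G_k=J_k+Z_kZ_k^T/(\tau c_k).
\]
To \emph{update} mode $k$ is to replace $J_k$ by $J_k^{1/2}G_k^{-1}J_k^{1/2}$.
\item Update a mode $k_0$ of smallest weight. Then, while some mode has $\op{G_k-I}>1/(2K)$, update it.
\item Let $P_k$ be the spectral projector of $J_k$ for eigenvalues below $1-1/K$. Return $\Y-Q\Y$, with $Q$ as in Lemma \ref{lem:basic}.
\end{enumerate}

\begin{lemma}\label{lem:trunc}
Suppose that $\|\Y-\W\|\le\varepsilon$ and $\rk(\W)\le D$. The procedure makes at most
\[
1+12K^2n_{k_0}\log\big(1+D\|\Y\|^2/(c_{k_0}\varepsilon^2)\big)
\]
updates. Its output $\X$ satisfies $\rk(\X)\le5K^2D$ and $\|\X-\W\|\le4\varepsilon$.
\end{lemma}

\noindent\textbf{Algorithm 1} (restarted latent trace norm minimization). The input is $\Phi,y,\xi,\beta,\Cset,D$. Set $\X^0=0$, and for $t=0,1,\ldots$ do the following.
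\begin{enumerate}
\item Let $\Y^t$ minimize $\lat{\Y-\X^t}$ over all $\Y\in\Cset$ with $\|\Phi\Y-y\|\le\xi$.
\item If $t=0$, set $\varepsilon_0=2\|\Y^0\|+4\beta\xi$, and return $0$ if $\varepsilon_0=0$.
\item Set $\varepsilon_{t+1}=\varepsilon_t/2+8\beta\xi$ and $\X^{t+1}=\mathrm{Truncate}(\Y^t,D,\varepsilon_{t+1}/4)$.
\end{enumerate}

\begin{theorem}\label{thm:exact}
Let $\Phi$ have width $(M,\beta)$ on $\Cset$, with $M\ge1600K^2D$. For every $\W\in\Cset$ with $\rk(\W)\le D$, the iterates $\Y^t\in\Cset$ satisfy
\[
\|\Y^t-\W\|\le2^{-t}\|\W\|+4\beta\xi .
\]
Round $t$ makes $O(K^2n_{k_0}(t+\log(2+D/c_{k_0})))$ updates.
\end{theorem}
Appendix \ref{app:exact} contains the proofs. When $\Cset$ is given by linear constraints, step 1 is a semidefinite program. Without noise, relative accuracy $\epsilon$ therefore costs $O(\log(1/\epsilon))$ semidefinite programs and polynomially many matrix operations, which we treat as exact. We make no claim about solving step 1 by the fixed-rank Riemannian method of \cite{NSK}.

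\section{Applications}

\subsection{Gaussian Measurements}

Take $c_k=n_k+N/n_k$. For parts of ranks $r_k$, the quantity $D=\sum_kc_kr_k$ is then the number of parameters in their matrix factors.

\begin{corollary}\label{cor:gauss}
Let $\Phi$ have independent $N(0,1/m)$ entries, with $D\ge1$ and $m\ge10^5K^4D$. With probability at least $1-e^{-m/32}$, Theorems \ref{thm:upper} and \ref{thm:exact} apply, with $M=m/(32K^2)$ and $\beta=4$, to all $\Cset$ and all $\W\in\Cset$ with $\rk(\W)\le D$.

Consequently, let $K\ge3$, $n_k=n$, $r\ge K$ and $Crn^{K-1}\le m\le n^K/2$. The noiseless, unconstrained estimator \eqref{eq:primal} with equal weights satisfies
\[
e^{-Cm/(rn^{K-1})}\le\inf_\Phi\ \sup_{\W,\hat\W}\frac{\|\hat\W-\W\|}{\|\W\|}\le e^{-cm/(rn^{K-1})},
\]
where $\Phi$ ranges over linear maps into $\R^m$ and $\W\ne0$ over tensors of slice rank at most $r$.
\end{corollary}

\begin{proof}
A standard Gaussian tensor $\mathcal G$ has $\E\op{G_k}\le\sqrt{n_k}+\sqrt{N/n_k}\le\sqrt{2c_k}$, so $\E\dual{\mathcal G}\le\sqrt2K$. Hence $T=\{\h:\|\h\|=1,\ \lat{\h}\le\sqrt M\}$ has Gaussian width $w(T)\le\sqrt m/4$. By Gordon's theorem \cite{Gor},
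\[
\inf_{\h\in T}\sqrt m\,\|\Phi\h\|\ge\sqrt{m-1}-w(T)-u
\]
with probability at least $1-e^{-u^2/2}$. Taking $u=\sqrt m/4$ gives \eqref{eq:width} on $T$, and it is trivial for the other unit tensors. The last claim follows from Theorem \ref{thm:upper} with $D\le2rn^{K-1}$ and from Theorem \ref{thm:lower}(a).
\end{proof}

For $r\le n$ the model contains a subspace of dimension $rn^{K-1}$. The sample size of Algorithm 1 is therefore optimal up to a factor depending only on $K$.

\subsection{Nonnegative Tensor Completion}

Theorems \ref{thm:upper} and \ref{thm:exact} allow $\Cset=\{\X\ge0\}$. This constraint does not make \eqref{eq:primal} exact, even when all entries have comparable size.

\begin{corollary}\label{cor:nonneg}
Let $K\ge3$ and $n_k=n\ge3$, and take equal weights. Let $\Phi$ observe any proper subset of the entries, or be any other noninjective linear map. There is a tensor $\W$ of slice rank at most $K$, with all entries in $[1,2]$, that does not solve \eqref{eq:primal} for $y=\Phi\W$, $\xi=0$ and $\Cset=\{\X\ge0\}$.
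\end{corollary}
This is proved in Appendix \ref{app:lower}. For plain entry sampling, no method can have a guarantee uniform over the model, since $\W$ may be supported on an unobserved entry. Hankel structure removes this obstacle.

\subsection{Hankel Tensor Completion}

For window lengths $\tau_k$, the Hankel transform of $\W$ is $\Han(\W)_{j,l}=\W_{j+l-\mathbf 1}$, where $1\le j_k\le n_k-\tau_k+1$ and $1\le l_k\le\tau_k$. As in \cite{NSK}, the penalized modes are $j_1,\ldots,j_K$. We treat $l$ as the extra mode, take $c_k=1$, and let $\Cset$ be the range of $\Han$. Unlike \cite{NSK}, we require only the sum of the parts to be Hankel.

If the mode-$k$ fibers of $\W^{(k)}$ obey a common linear recurrence of order $r_k$, then $\rk(\Han(\sum_k\W^{(k)}))\le\sum_kr_k$. The characteristic roots of these recurrences may be arbitrary.

Entry $i$ of $\W$ is repeated $w(i)=\prod_kw_k(i_k)$ times in $\Han(\W)$, where
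\[
w_k(a)=\min\{a,\ n_k+1-a,\ \tau_k,\ n_k-\tau_k+1\}.
\]
For an integer $s\ge2$, put each index $i$ in $\Omega$ independently with probability
\[
p_i=\min\Big\{1,\ \frac{C_0\,s\log^6N}{\min_kw_k(i_k)}\Big\},
\qquad\text{and set}\quad
\Phi\Han(\W)=\big(\sqrt{w(i)/p_i}\;\W_i\big)_{i\in\Omega}.
\]

\begin{theorem}\label{thm:hankel}
Let $N\ge2$, and let $C_0$ be large enough in terms of $K$. With probability at least $0.99$, $\Phi$ has width $(s/(8K),\sqrt2)$ on $\Cset$.
\end{theorem}
The proof is in Appendix \ref{app:hankel}. For $s\ge Cr$, a single set $\Omega$ thus works for all $\W$ with $\rk(\Han(\W))\le r$. Without noise, the estimator \eqref{eq:primal} recovers $\Han(\W)$ with relative error at most $e^{-cs/r}$, and Algorithm 1 converges to $\Han(\W)$.

If $n_k=n$ and $\tau_k=\lceil n/2\rceil$, then $\sum_a1/w_k(a)=O(\log n)$, so $\E|\Omega|\le Csn^{K-1}\log^7n$. For $r\le n$, at least $rn^{K-1}$ entries are necessary, because the model contains all tensors whose mode-$1$ fibers are polynomials of degree below $r$.

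\section{Toy Example}

The regularizer of \cite{NJM,NSK} squares each trace norm. Up to a factor $2$, it is
\[
R_\lambda(\X)=\min_{\X=\sum_k\X^{(k)}}\sum_k\frac{\|X_k^{(k)}\|_*^2}{2\lambda_k}.
\]
Rotations of the single slice $\sum_{i\le s}e_i\otimes e_i\otimes e_1\otimes\cdots\otimes e_1$ show that squaring destroys the exponential rate.

\begin{proposition}\label{prop:squared}
In the setting of Theorem \ref{thm:lower}, replace $\lat{\cdot}$ in \eqref{eq:primal} by $R_\lambda$, with any $\lambda_k>0$. If $n^{K-1}\le m\le n^K/2$, there is $\W$ of slice rank one for which every minimizer has relative error at least $n^{K-1}/(12Km)$.
\end{proposition}
This is also proved in Appendix \ref{app:lower}.

\appendix

\section{Proof of the Error Bound (Lemma \ref{lem:dual} and Theorem \ref{thm:upper})}\label{app:upper}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
Let $\Z$ maximize $\ip{\Z}{\W}-\frac\rho2\|\Z\|^2$ subject to $Z_kZ_k^T\preceq c_kI$ for all $k$. These constraints are matrix convex and strictly feasible at $0$. The optimality conditions therefore give a dual pair with $\W=(\rho+\Theta)\Z$. Hence
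\[
\Z=\int_0^\infty\F(t)\,dt,\qquad\F(t)=e^{-t(\rho+\Theta)}\W=e^{-t\rho}(\rho+\Theta)e^{-t\Theta}\Z .
\]
The operator $e^{-t\Theta}$ applies $e^{-t\Theta_k}$ in each mode $k$. The first expression for $\F(t)$ thus gives $\rk(\F(t))\le D$ and $\|\F(t)\|\le\|\W\|$. Since $\op{\Theta_ke^{-t\Theta_k}}\le1/(et)$ and $\dual{\Z}\le1$, the second gives
\[
\dual{\F(t)}\le e^{-t\rho}\Big(\rho+\frac K{et}\Big).
\]
Put $t_0=\sqrt D/\|\W\|=e^{-L}/\rho$. Apply Lemma \ref{lem:basic} in the form $\lat{\F}\le\sqrt D\|\F\|$ for $t\le t_0$, and in the form $\lat{\F}\le D\dual{\F}$ for $t>t_0$. This gives
\[
\lat{\Z}\le D+D+\frac{KD}e\int_{e^{-L}}^\infty\frac{e^{-u}}u\,du\le2D+\frac{KD(L+1)}e\le S .
\]
Next, $\|\Z\|^2\le\dual{\Z}\lat{\Z}\le\lat{\Z}$. The matrix $Z_kZ_k^T$ acts as $c_kI$ on the range of $\Theta_k$, so $c_k\rank\Theta_k\le\|\Z\|^2$. Finally,
\[
\lat{\W}\le\lat{\Theta\Z}+\rho S=\ip{\Z}{\Theta\Z}+\rho S\le\ip{\Z}{\W}+\rho S.\qedhere
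\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $\W=0$, then $\hat\W=0$. Otherwise apply Lemma \ref{lem:dual} with $L=M/(200K^2D)$, so that $KS=M/100$. Put $\h=\hat\W-\W$.

Split the singular value decomposition of $Z_k$ as $A_k+B_k$, where $A_k$ contains the singular values above $\sqrt{c_k}/2$. Then $c_k\rank A_k\le4S$. Let $T_k$ be the space of tensors whose mode-$k$ unfolding has the form $A_kU+VA_k$, and let
\[
T=\operatorname{span}(\W)+T_1+\cdots+T_K .
\]
Every element of $T$ has $\rk\le D+8KS\le9KS$.

Write $\h=\h_T+\h'$, where $\h_T\in T$ and $\lat{\h'}$ is minimal. Choose $Q$ with $Q\h_T=0$ as in Lemma \ref{lem:basic}. Then
\begin{equation}\label{eq:dist}
\lat{\h}\le\lat{\h-Q\h}+\lat{Q\h'}\le3\sqrt{KS}\,\|\h\|+\lat{\h'} .
\end{equation}
By duality for the quotient norm, there is $\Z'\perp T$ with $\dual{\Z'}\le1/2$ and $\ip{\Z'}{\h}=\lat{\h'}/2$. The row and column spaces of both $Z_k'$ and $B_k$ are orthogonal to those of $A_k$. Thus
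\[
\op{Z_k+Z_k'}=\max\{\op{A_k},\op{B_k+Z_k'}\}\le\sqrt{c_k}.
\]
Since $\W$ is feasible in \eqref{eq:primal} and $\ip{\Z'}{\W}=0$,
\[
\lat{\W}\ge\lat{\hat\W}\ge\ip{\Z+\Z'}{\W+\h}\ge\lat{\W}-\rho S-\sqrt S\,\|\h\|+\tfrac12\lat{\h'} .
\]
Together with \eqref{eq:dist}, this yields
\[
\lat{\h}\le2\rho S+5\sqrt{KS}\,\|\h\|=2\rho S+\tfrac12\sqrt M\,\|\h\| .
\]
Now \eqref{eq:width} and $\|\Phi\h\|\le2\xi$ give $\|\h\|\le4\rho S/\sqrt M+4\beta\xi$. The first term equals $(8/\sqrt{200})\sqrt Le^{-L}\|\W\|$, which is at most $e^{-L/2}\|\W\|$.
\end{proof}

\section{Construction of a Full-Rank Dual Pair (Lemma \ref{lem:example})}\label{app:example}

\begin{proof}
Indices run from $0$ to $d-1$, and $\delta\le1/2$. A \emph{line} is a set of indices of the form $\{i+t(1,\ldots,1):t\in\mathbb Z\}$. For a matrix or tensor, let $\|\cdot\|_\#$ be the sum over all lines of the largest absolute entry on the line. This norm is invariant under permutations of the modes, and
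\begin{equation}\label{eq:algebra}
\|X_1(X'_1)^T\|_\#\le\|\X\|_\#\|\X'\|_\# .
\end{equation}
Indeed, if each tensor is supported on one line, then so is the product, and each of its entries has at most one term. The general case follows by bilinearity.

\emph{A family of tensors of slice rank at most $K$.} Let $Y$ be a symmetric $d\times d$ matrix. Let $q$ be the symmetric tensor of order $K-1$ that equals $\delta^aY_{ab}$ at all permutations of $(a,\ldots,a,b)$ with $a\le b$, and is zero elsewhere. Define
\[
\W(Y)_i=\sum_{k=1}^K\delta^{i_k}q_{i_{-k}},\qquad\Z(Y)_i=\frac{\W(Y)_i}{\sum_k\delta^{2i_k}},
\]
where $i_{-k}$ omits the $k$-th index. Then $\W(Y)=\Theta\Z(Y)$ has slice rank at most $K$, and $\Z(Y)$ is symmetric. It suffices to choose $Y$ so that $Z(Y)_1Z(Y)_1^T=I$.

\emph{The limit $\delta\to0$.} Let $\Z^0(Y)$ be the tensor of order $K$ that equals $Y_{ab}$ at all permutations of $(a,\ldots,a,b)$ with $a\le b$, and is zero elsewhere. We claim that, uniformly in $d$,
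\begin{equation}\label{eq:limit}
\|\Z(Y)-\Z^0(Y)\|_\#\le C\delta\|Y\|_\# .
\end{equation}
Consider the $k$-th summand of $\Z(Y)$, at an index where $i_k=u$ and $i_{-k}$ is a permutation of $(a,\ldots,a,b)$. It equals $Y_{ab}$ times
\[
\frac{\delta^{u+a}}{\delta^{2u}+(K-2)\delta^{2a}+\delta^{2b}} .
\]
If $u\ne a$, this factor is at most $\delta^{|u-a|}$. If $u=a=b$, it is $1/K$. If $u=a<b$, it is within $\delta^2$ of $1/(K-1)$. Replacing the factors by $0$, $1/K$ and $1/(K-1)$ respectively, and summing over $k$, gives $\Z^0(Y)$. A line is determined by $u-a$, by $b-a$ and by the position of $b$. The replacement therefore changes each summand by at most $(K-1)(2\delta/(1-\delta)+\delta^2)\|Y\|_\#$. This proves \eqref{eq:limit}.

\emph{Fixed point.} Write $Y=I+X$, with $X$ symmetric and $\|X\|_\#\le1$. We have $\Z^0(I)=\I$ and $\|\Z^0(X)\|_\#\le K\|X\|_\#$. The cross term of $\I$ and $\Z^0(X)$ in the mode-$1$ Gram matrix has $(a,b)$ entry $\Z^0(X)_{b,a,\ldots,a}$. This is $X_{ab}$ if $b\ge a$, and it is zero if $b<a$, because $K\ge3$. Adding the transposed term and using \eqref{eq:algebra} and \eqref{eq:limit}, we obtain
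\[
Z(Y)_1Z(Y)_1^T=I+\Lambda X+E(X),\qquad\|E(X)\|_\#\le C_1(\delta+\|X\|_\#^2).
\]
Here $\Lambda$ doubles the diagonal entries and fixes the others, $E$ is continuous with symmetric values, and $C_1\ge1$ depends only on $K$.

If $\delta\le1/(4C_1^2)$, the map $X\mapsto-\Lambda^{-1}E(X)$ sends the ball $\|X\|_\#\le2C_1\delta$ of symmetric matrices into itself. By Brouwer's theorem it has a fixed point. For that $X$, the tensor $\Z=\Z(I+X)$ has $Z_kZ_k^T=I$ for all $k$ and $\|\Z-\I\|_\#\le C\delta$. Along any line, the numbers $\sum_k\delta^{2i_k}$ sum to at most $K/(1-\delta^2)$. This gives the bound on the entries of $\Theta(\Z-\I)$.
\end{proof}

\section{Proof of the Lower Bounds (Theorem \ref{thm:lower}, Corollary \ref{cor:nonneg} and Proposition \ref{prop:squared})}\label{app:lower}

Let $E_s$ be the space of $n\times\cdots\times n$ tensors supported on the first $s$ indices of mode $1$. The group $O(s)\times O(n)^{K-1}$ acts by mode products and preserves $E_s$.

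\begin{lemma}\label{lem:failure}
Let $R$ be a function invariant under this group, and let $\theta>0$. Suppose that
\begin{equation}\label{eq:smooth}
\begin{aligned}
R(\W+\h)&\ge R(\W)+\ip{\Z}{\h}&&\text{for all }\h,\\
R(\W+\h)&\le R(\W)+\ip{\Z}{\h}+\|\h\|^2/(2\theta)&&\text{for all }\h\in E_s .
\end{aligned}
\end{equation}
Let $\bar\Z\ne0$ be the orthogonal projection of $\Z$ on $E_s$. For every linear map $\Phi$ into $\R^m$ there is a group element $g$ such that every minimizer $\hat\W$ of $R$ on $g\W+\ker\Phi$ satisfies
\[
\|\hat\W-g\W\|\ge\frac{\theta\|\bar\Z\|^2}{2\|\Z\|}\Big(1-\frac m{sn^{K-1}}\Big).
\]
\end{lemma}

\begin{proof}
Let $\Pi$ project onto $E_s\cap\ker\Phi$, so that $\rank\Pi\ge sn^{K-1}-m$. For Haar distributed $U\in O(d)$ and any matrix $A$, we have $\E\,UAU^T=(\tr A/d)I$. Applying this in each mode gives
\begin{equation}\label{eq:average}
\E_g\|\Pi g\Z\|^2=\|\bar\Z\|^2\,\frac{\rank\Pi}{sn^{K-1}} .
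\end{equation}
Choose $g$ that attains at least the mean. By the second inequality in \eqref{eq:smooth}, the feasible step $-\theta\Pi g\Z$ from $g\W$ lowers $R$ by at least $\theta\|\Pi g\Z\|^2/2$. By the first, $R(g\W)-R(\hat\W)\le\|\Z\|\,\|\hat\W-g\W\|$. Comparing the two bounds proves the lemma.
\end{proof}

We next explain how to verify \eqref{eq:smooth}. Let $\X$ lie in the range of $\Theta$, and let $\Y=\Theta^\dagger\X$, where $\dagger$ denotes the pseudo-inverse. Then $\X=\sum_k\Y\times_k\Theta_k$, and
\begin{equation}\label{eq:variational}
\|\Theta_kY_k\|_*^2\le\tr\Theta_k\,\ip{Y_k}{\Theta_kY_k},\qquad\sum_k\ip{Y_k}{\Theta_kY_k}=\ip{\X}{\Theta^\dagger\X}.
\end{equation}
Thus $\lat{\X}\le\frac12\sum_kc_k\tr\Theta_k+\frac12\ip{\X}{\Theta^\dagger\X}$. Suppose that $\Theta_1$ is diagonal, with its first $s$ entries at least $\theta$. Then $\Theta$ preserves $E_s$ and is at least $\theta$ there. For $\X=\Theta\Z+\h$ with $\h\in E_s$, we get
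\begin{equation}\label{eq:quadratic}
\ip{\X}{\Theta^\dagger\X}\le\ip{\Z}{\Theta\Z}+2\ip{\Z}{\h}+\|\h\|^2/\theta .
\end{equation}
So if $(\Z,\Theta)$ is also a dual pair, \eqref{eq:smooth} holds for $R=\lat{\cdot}$ and $\W=\Theta\Z$.

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
Scale the weights to $1$. Let $s=\min\{n,\lceil2m/n^{K-1}\rceil\}$ and $b=\lfloor r/K\rfloor\ge r/(2K)$. Split $s$ into at most $b$ blocks of size at most $d=\lceil s/b\rceil$. Take the direct sum of the corresponding pairs from Lemma \ref{lem:example}, with $\delta=\delta_K$, and pad with zeros.

The result is a dual pair with $\Z\in E_s$. The tensor $\W=\Theta\Z$ has slice rank at most $r$, and $\|\W\|\le K\|\Z\|$. Apply Lemma \ref{lem:failure} with $\theta=\delta^{2(d-1)}$. The claim follows because
\[
d-1\le\frac{s-1}b\le\frac{4Km}{rn^{K-1}},\qquad1-\frac m{sn^{K-1}}\ge\frac12\Big(1-\frac m{n^K}\Big).\qedhere
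\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Reorder and scale the weights so that $1=c_1\le\cdots\le c_K$. By Lemma \ref{lem:failure}, it suffices to find a dual pair such that $\Theta_1$ is diagonal of rank $s\ge\lfloor n/12\rfloor$ and $\Theta\Z$ has slice rank at most $5$. Such a pair has $\|\bar\Z\|^2=s$.

For $k=2,3$, write $c_k=\nu_k+\gamma_k$, with $\nu_k\ge0$ an integer and $\gamma_k\in[1/2,3/2)$. Put $p=1+\nu_2+\nu_3$, so that $c_3\ge p/2$. If $p>n/6$, take $s=\lfloor n/12\rfloor\le c_3$ and
\[
\Z=\sum_{i\le s}e_i\otimes e_i\otimes e_1\otimes\cdots\otimes e_1,\qquad\Theta_1=I_s\oplus0,\qquad\Theta_k=0\quad(k>1).
\]
This pair has the required properties. Assume from now on that $p\le n/6$, and put $d=\lfloor n/(6p)\rfloor$, so that $dp\ge n/12$.

\emph{A weighted graph.} Take \emph{active} vertices $x_1,\ldots,x_p$ in mode $1$, $y$ in mode $2$ and $z$ in mode $3$. Give the edges $x_1y$, $x_1z$ and $yz$ the masses
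\[
\frac{1+\gamma_2-\gamma_3}2,\qquad\frac{1-\gamma_2+\gamma_3}2,\qquad\frac{\gamma_2+\gamma_3-1}2 .
\]
Join $\nu_2$ of the remaining $x_j$ to $y$, and the other $\nu_3$ to $z$, by edges of mass $1$. Every edge $e$ has mass $\mu_e\in[0,1]$, and the total mass at an active vertex of mode $k$ is $c_k$. Complete each edge to a $K$-tuple with \emph{passive} vertices used by no other edge. The \emph{hub} of an edge is $y$ if the edge contains $y$, and $z$ otherwise.

\emph{Stacking.} Make $d$ copies of every vertex. Let $\Theta_k$ be diagonal, with entry $\delta^{2i}$ at copy $i$ of an active vertex and zero elsewhere. For each edge $e$ and each pair $i,j$, give $\Z'$ the entry
\[
(1-\eta)\sqrt{\mu_e}\,\frac{2\delta^{i+j}}{\delta^{2i}+\delta^{2j}}
\]
at copy $i$ of the hub and copy $j$ of all other vertices of $e$. Its remaining entries are zero. The corresponding entry of $\Theta\Z'$ is $2(1-\eta)\sqrt{\mu_e}\,\delta^i\delta^j$. So $\Theta\Z'$ is a sum of two slices, one for each hub.

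Two of these positions that agree in $K-1$ coordinates belong to the same edge and have the same $j$. Hence $Z'_k(Z'_k)^T$ has off-diagonal entries only between copies of a hub. As $\delta\to0$, this matrix tends to a diagonal matrix with entries $(1-\eta)^2c_k$ at active vertices and at most $(1-\eta)^2$ at passive ones. Choose $\eta>0$ small and then $\delta>0$ small. Then $Z'_k(Z'_k)^T\preceq c_kI$ for all $k$, and for $k\le3$ the active block $\Delta_k$ of $c_kI-Z'_k(Z'_k)^T$ has trace at most $1$.

\emph{Correction.} For $k=1,2,3$, add to $\Z'$ a copy of the matrix $\Delta_k^{1/2}$, placed as follows. Its rows lie on the active indices of mode $k$. Its columns lie on new indices of the cyclically next mode among $1,2,3$. In each other mode it uses a single new index. Different corrections use different new indices, and all $\Theta_k$ vanish on new indices.

A position in one correction differs in at least two coordinates from every position in $\Z'$ or in another correction. The Gram matrices therefore add. The active blocks become $c_kI$, and each block on new indices has trace at most $1$. So the corrected tensor $\Z$ forms a dual pair with $\Theta$. Each correction adds one slice to $\Theta\Z$, for a total of at most five.

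The graph has $p+2$ edges. Each of the first three modes thus uses at most $d(p+2)+dp+1$ indices, and each other mode uses at most $d(p+2)+3$. Both numbers are at most $6dp\le n$. Finally, $\rank\Theta_1=dp\ge n/12$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:nonneg}]
Scale the weights to $1$ and use Lemma \ref{lem:example} with $d=n$. The entries of $\W-Ke_1^{\otimes K}$ have absolute sum at most $C\delta$, where $e_1$ is the first basis vector. The orthogonal discrete cosine matrix has a constant first column and entries bounded by $\sqrt{2/n}$. Let $g_0$ apply it in every mode. All entries of $g_0\W$ are $n^{-K/2}(K+O(\delta))$. For small $\delta$, a fixed positive multiple of $g\W$ therefore has entries in $[1,2]$ for all $g$ near $g_0$.

Take $s=n$, so that $\Pi\ne0$ projects onto $\ker\Phi$. Since $n\ge3$, identity \eqref{eq:average} also holds for the average over the connected set $SO(n)^Kg_0$. The analytic function $g\mapsto\Pi g\Z$ is thus not identically zero on that set, so it is nonzero at some $g$ near $g_0$. By \eqref{eq:smooth}, a small step from $g\W$ along $-\Pi g\Z$ strictly lowers the norm. It preserves the measurements and positivity. Rescaling completes the proof.
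\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:squared}]
Assume that $\lambda_1$ is the largest parameter. Let $s=\lceil2m/n^{K-1}\rceil$, so that $s\le n$ and $s\le3m/n^{K-1}$. Put
\[
\Z=s^{-1/2}\sum_{i\le s}e_i\otimes e_i\otimes e_1\otimes\cdots\otimes e_1 .
\]
Let $\Theta_k=(\lambda_k/s)I_s\oplus0$ for $k=1,2$, and $\Theta_k=\lambda_ke_1e_1^T$ for $k\ge3$. Then $\W=\Theta\Z=a\Z$, where $a=\sum_k\lambda_k\op{Z_k}^2\le K\lambda_1$.

Young's inequality gives $R_\lambda(\X)\ge\ip{\Z}{\X}-a/2$ for all $\X$. Since $\tr\Theta_k=\lambda_k$, \eqref{eq:variational} gives $R_\lambda(\X)\le\frac12\ip{\X}{\Theta^\dagger\X}$ on the range of $\Theta$. Both bounds equal $a/2$ at $\W$. By \eqref{eq:quadratic}, condition \eqref{eq:smooth} holds with $\theta=\lambda_1/s$. Lemma \ref{lem:failure} now gives relative error at least $1/(4Ks)$.
\end{proof}

\section{Proof of Exact Recovery (Lemma \ref{lem:trunc} and Theorem \ref{thm:exact})}\label{app:exact}

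\begin{proof}[Proof of Lemma \ref{lem:trunc}]
Consider the potential
\[
\Psi=\|\Z\|^2/\tau+\sum_kc_k(\tr J_k-\log\det J_k-n_k)\ge0 .
\]
The matrix $B=J_k^{-1/2}G_kJ_k^{-1/2}$ does not depend on $J_k$, and $B\succeq I$. As a function of $J_k$, the potential is $c_k(\tr J_kB-\log\det J_k)$ plus a constant. An update sets $J_k=B^{-1}\preceq I$, and lowers $\Psi$ by $c_k(\tr G_k-\log\det G_k-n_k)$.

If $|x-1|\ge1/(2K)$, then $x-1-\log x\ge1/(12K^2)$. Each update in the loop therefore lowers $\Psi$ by at least $c_{k_0}/(12K^2)$. After the first update,
\[
\Psi=c_{k_0}\log\det\big(I+Y_{k_0}Y_{k_0}^T/(\tau c_{k_0})\big).
\]
This gives the bound on the number of updates.

At termination $\dual{\Z}^2\le\frac54\tau$. The tensor $\Z$ is the image of $\Y$ under mode products with contractions. It is thus within $\varepsilon$ of the image of $\W$, which has $\rk\le D$. Let $Q'$ annihilate that image, as in Lemma \ref{lem:basic}. Then
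\[
\|\Z\|^2=\|\Z-Q'\Z\|^2+\|Q'\Z\|^2\le\tfrac54\tau D+\varepsilon^2=\tfrac94\varepsilon^2 .
\]
For a unit vector $v$ in the range of $P_k$, we have
\[
v^TZ_kZ_k^Tv=\tau c_k\,v^T(G_k-J_k)v\ge\tau c_k/(2K).
\]
Hence $c_k\rank P_k\le2K\|\Z\|^2/\tau\le5KD$, and $\rk(\X)\le5K^2D$. On the kernel of $P_k$, the matrix $J_k$ is at least $1-1/K$. Therefore
\[
\|\Y-\X\|=\|Q\Y\|\le(1-1/K)^{-K/2}\|\Z\|\le3\varepsilon .
\]
The triangle inequality gives $\|\X-\W\|\le4\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Suppose that $\rk(\X^t)\le5K^2D$. Since $\W$ is feasible in step 1, Lemma \ref{lem:basic} gives
\[
\lat{\Y^t-\W}\le2\lat{\W-\X^t}\le2K\sqrt{6D}\,\|\W-\X^t\| .
\]
By \eqref{eq:width} and $M\ge1600K^2D$,
\begin{equation}\label{eq:contract}
\|\Y^t-\W\|\le\tfrac18\|\X^t-\W\|+2\beta\xi .
\end{equation}
For $t=0$, this gives $\|\W\|\le\varepsilon_0\le\frac94\|\W\|+8\beta\xi$.

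We show by induction that $\rk(\X^t)\le5K^2D$ and $\|\X^t-\W\|\le\varepsilon_t$. Both hold at $t=0$. If they hold at $t$, then \eqref{eq:contract} gives $\|\Y^t-\W\|\le\varepsilon_{t+1}/4$, and Lemma \ref{lem:trunc} gives both at $t+1$. Solving the recursion, $\varepsilon_{t+1}\le2^{-t-1}\cdot\frac94\|\W\|+16\beta\xi$, which proves the error bound.

The number of updates follows from Lemma \ref{lem:trunc}, since $\varepsilon_{t+1}\ge2^{-t-1}\varepsilon_0$ and $\|\Y^t\|\le\varepsilon_0+\varepsilon_{t+1}$.
\end{proof}

\section{Proof of the Sampling Bound (Theorem \ref{thm:hankel})}\label{app:hankel}

We use the following consequence of \cite[Lemma 3.1]{Liu}. Let
\[
U=\{X\in\mathbb C^{d\times d}:\|X\|\le1,\ \|X\|_*\le\sqrt s\,\|X\|\}.
\]
Let $V_1,\ldots,V_N$ be $d\times d$ matrices with $\op{V_i}\le\kappa$, where $2\le N\le d^2$. For independent uniform signs $\sigma_i$,
\begin{equation}\label{eq:liu}
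\E\sup_{X\in U}\Big|\sum_i\sigma_i|\ip{V_i}{X}|^2\Big|\le C\kappa\sqrt s\,\log^3d\ \sup_{X\in U}\Big(\sum_i|\ip{V_i}{X}|^2\Big)^{1/2}.
\end{equation}

\begin{proof}
Let $\B^i$ be the Hankel transform of the $i$-th coordinate tensor, divided by $\sqrt{w(i)}$. These tensors form an orthonormal basis of $\Cset$. Each is a normalized tensor product of $K$ antidiagonal matrices, the $k$-th of which has $w_k(i_k)$ unit entries. Hence $\op{B^i_k}=w_k(i_k)^{-1/2}$.

Let $\chi_i$ indicate that $i\in\Omega$. For every tensor $\X$ of the lifted size, Hankel or not, define
\[
q(\X)=\|\X\|^2+\sum_i(\chi_i/p_i-1)\ip{\B^i}{\X}^2 .
\]
This form is positive semidefinite by Bessel's inequality, and it equals $\|\Phi\X\|^2$ on $\Cset$.

\emph{Restricted isometry.} If $p_i<1$, let $V_i=p_i^{-1/2}\diag(B^i_1,\ldots,B^i_K)$, padded with zeros to a square matrix of size $d=KN^2$. If $p_i=1$, let $V_i=0$. Then $\op{V_i}^2\le1/(C_0s\log^6N)$. Also $\sum_ip_i|\ip{V_i}{X}|^2\le K$ on $U$, by Bessel's inequality applied to the sum of the folded diagonal blocks of $X$. Put
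\[
\Delta=\sup_{X\in U}\Big|\sum_i(\chi_i-p_i)|\ip{V_i}{X}|^2\Big| .
\]
Symmetrize, apply \eqref{eq:liu} to the matrices $\chi_iV_i$, and use Jensen's inequality. This gives $\E\Delta\le CC_0^{-1/2}(K+\E\Delta)^{1/2}$. For large $C_0$ we obtain $\E\Delta\le1/200$, so $\Delta\le1/2$ with probability at least $0.99$.

If $\rk(\X)\le s$, the unfoldings of the parts \eqref{eq:orth} form a block diagonal matrix of rank at most $s$ and norm $\|\X\|$. On the event $\Delta\le1/2$, it follows that
\[
\tfrac12\|\X\|^2\le q(\X)\le\tfrac32\|\X\|^2\qquad\text{whenever }\rk(\X)\le s .
\]

\emph{Width.} Take a decomposition of $\h$ that attains $\lat{\h}$. Sort the singular values of all $K$ parts together in decreasing order, and cut them into groups of $s$. This writes $\h=\sum_{j\ge0}\h^j$ with $\rk(\h^j)\le s$. The norm of $\h^j$ is at most $\sqrt K$ times the Euclidean norm of group $j$. For $j\ge1$, every value in group $j$ is at most the mean of group $j-1$. Thus $\sum_{j\ge1}\|\h^j\|\le\sqrt{K/s}\,\lat{\h}$. Since $\sqrt q$ is a seminorm,
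\[
\|\h\|\le\sqrt{2q(\h^0)}+\sum_{j\ge1}\|\h^j\|\le\sqrt{2q(\h)}+(1+\sqrt3)\sqrt{K/s}\,\lat{\h}.
\]
As $(1+\sqrt3)^2<8$, this proves \eqref{eq:width} on $\Cset$ with $M=s/(8K)$ and $\beta=\sqrt2$.
\end{proof}

\end{document}
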